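# Randomized Strategyproof Facility Location: One Missing Facility and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized strategyproof mechanisms that locate $k=n-m$ facilities for $n$ agents. We show that when the shortage $m$ is fixed, the approximation ratio for the social cost need not grow with $n$.

For $m=1$, the Harmonic-Level mechanism is strategyproof on every metric space and has ratio at most $7-4\sqrt2\approx1.343$. The previous best bound was $\Theta(\sqrt n)$ [Chan, Lin and Wang, 2026]. On the line, the Linear-Level mechanism lowers the previous bound of $2$ [Fotakis and Tzamos, EC'13] to $4-2\sqrt2\approx1.172$. As $n$ grows, this is optimal among mechanisms that omit exactly one report, and no strategyproof mechanism achieves $1.16$.

For every $m$, the Subset-Loser mechanism is strategyproof on every metric space and has ratio $2^{O(m^{10})}$, independent of $n$ and $k$. This guarantee holds with probability one, rather than only in expectation, and it also holds for the maximum cost.

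## 1 Introduction

In strategic facility location, agents report points of a metric space, a planner opens $k$ facilities, and each agent pays her distance to the closest one. The planner cannot use payments. She wants truthful reporting to be optimal for every agent, and she wants the total distance to be close to the minimum [12].

**Facility Location with Few Missing Facilities.** The problem is already difficult when the planner is one facility short of serving everybody. For $k\ge3$ and $n=k+1$, no deterministic anonymous strategyproof mechanism has a bounded ratio, even on the line [7].

Randomized mechanisms for $k=n-1$ choose one report to omit. Escoffier et al. [5] omit an agent with probability inversely proportional to her nearest-neighbor distance, and obtain ratio $n/2$ on every metric space. Fotakis and Tzamos [6] obtain ratio $2$ on the line with Pick the Loser, and record a lower bound of $1.045$. Chan, Lin and Wang [3] square the weights of [5]. Their Inverse-Square mechanism has ratio $(1+\sqrt{n/2})/2$ on every metric space, and they suggest extending it to several omitted reports.

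The factor $\sqrt n$ has a simple source. Many agents who should never be omitted each receive a small probability, and these probabilities add up. This leads to our question:

> *If only $m$ facilities are missing, must the price of strategyproofness depend on the number of agents at all, even when we judge a mechanism by its worst outcome?*

The answer is no, for every $m$ and on every metric space.

### 1.1 Our Contributions

- **One missing facility.** We replace proportional sampling by a cutoff above which nobody is omitted. Harmonic-Level is strategyproof on every metric space. Its expected cost is at most $7-4\sqrt2$ times the optimum, and each outcome costs at most $3$ times the optimum. Linear-Level is strategyproof on the line, with corresponding factors $4-2\sqrt2$ and $2$.

- **Lower bounds.** Taken over all $n$, both factors of Linear-Level are optimal among strategyproof mechanisms that omit exactly one report. This class contains the three earlier mechanisms above. Arbitrary strategyproof mechanisms on the line cannot achieve ratio $1.16$.

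- **Several missing facilities.** Subset-Loser picks a loser in every set of $k+1$ agents, using shared randomness, and omits all the losers. It is strategyproof on every metric space. Almost surely it omits at most $m^2$ agents with positive cost and has ratio $2^{O(m^{10})}$. The constant is very large, and the point of the result is its independence of $n$ and $k$.

### 1.2 Other Related Work

For $k=2$, the Proportional mechanism has ratio $4$ on every metric space [9], and a mixture achieves about $3.519$ on Ptolemaic spaces [3]. On the line, constant ratios are known for $k=3$ [1, 3, 8], and Equal Cost has ratio $n$ for every $k$ [6]. We know of no published strategyproof mechanism with a finite ratio on all metric spaces for $3\le k\le n-2$.

We borrow several ideas. Normalizing by a cutoff is the idea behind sparsemax [10], and Epasto et al. [4] study smooth selection rules with worst-outcome guarantees. Scaling nearest-neighbor distances by random numbers comes from Pick the Loser [6]. Lemma 1 adapts the high-degree argument for vertex cover [2]. Nissim et al. [11] outweigh a liar's small influence by a penalty that she occasionally suffers. Their penalty is imposed by the mechanism, whereas our agents always use the nearest facility.

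## 2 Preliminaries

Let $(\Omega,d)$ be a metric space and $N=\{1,\dots,n\}$. Let $\mathbf x\in\Omega^n$ be a profile, and write $d_{ab}=d(x_a,x_b)$. A mechanism maps $\mathbf x$ to a random nonempty set $F$ of at most $k$ points. Agent $i$ pays $d(x_i,F)$, and the social cost is $\mathrm{SC}=\sum_i d(x_i,F)$. Its infimum over all sets of at most $k$ points is $\mathrm{OPT}$.

A mechanism is *strategyproof* if no agent can lower her expected cost by changing her own report. It has *ratio* at most $\rho$ if $\mathbb E[\mathrm{SC}]\le\rho\,\mathrm{OPT}$ on every profile. It has *ex-post ratio* at most $\rho$ if $\mathrm{SC}\le\rho\,\mathrm{OPT}$ almost surely on every profile.

Our mechanisms open facilities at the reports of the *kept* agents, and the other agents are *omitted*. For $k=n-1$, an *omission rule* is a mechanism of this kind that omits exactly one agent.

Among any $k+1$ agents, two share a nearest facility. Hence
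$$\min_{a\ne b\in T}d_{ab}\le \mathrm{OPT}\qquad\text{whenever }|T|=k+1.\tag{2.1}$$

## 3 One Missing Facility: $k=n-1$

If two reports coincide, both mechanisms below omit one of them, and nobody pays anything. Otherwise let $d_i=\min_{j\ne i}d_{ij}$ and $d_*=\min_i d_i$, so that $\mathrm{OPT}=d_*$. Write $[y]_+=\max\{y,0\}$.

**Definition 1 (Level mechanisms).** *Harmonic-Level* and *Linear-Level* omit agent $i$ with probability, respectively,
$$p_i=\frac{[\tau-d_i]_+}{\tau+d_i}\qquad\text{and}\qquad p_i=\frac{[\tau-d_i]_+}{\tau},$$
where the level $\tau$ is chosen so that $\sum_ip_i=1$.

The sum vanishes at $\tau=d_*$ and then increases continuously and strictly towards $n$. So the level exists and is unique.

**Theorem 1.** Let $k=n-1\ge1$.

1. On every metric space, Harmonic-Level is strategyproof, with ratio at most $7-4\sqrt2$ and ex-post ratio at most $3$.
2. On the line, Linear-Level is strategyproof, with ratio at most $4-2\sqrt2$ and ex-post ratio at most $2$.

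**Theorem 2.** Consider a strategyproof mechanism on the line that is defined for every $n$, with $k=n-1$, and take its ratios over all $n$. Its ratio exceeds $1.16$. If it is an omission rule, its ratio is at least $4-2\sqrt2$ and its ex-post ratio is at least $2$.

### 3.1 Strategyproofness

*Proof of Theorem 1: strategyproofness.* We may assume that the true locations are distinct and that $p_i>0$, since otherwise agent $i$ pays nothing. Thus $d_i<\tau$. Suppose that she reports $z$ at distance $\delta$ from $x_i$. We use primes for the resulting profile, and put $q_i=1-p_i$.

If $\delta\ge d_i$, every outcome costs her at least $d_i$, so she does not gain. If $\delta<d_i$, her expected cost changes from $d_i-q_id_i$ to $d_i-q_i'(d_i-\delta)$. It therefore suffices to prove
$$q_i'\le\frac{q_i}{1-\delta/d_i}.\tag{3.1}$$
If the level does not fall much, we bound $q_i'$ by its own formula. Otherwise we use $q_i'=\sum_{j\ne i}p_j'$.

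**Harmonic-Level.** Here $q_i=2d_i/(\tau+d_i)$. If $\tau'\ge\tau-\delta$, then $d_i'\le d_i+\delta$ gives
$$q_i'\le\frac{2(d_i+\delta)}{\tau+d_i}=q_i(1+\delta/d_i),$$
which implies (3.1).

Now suppose that $\tau'<\tau-\delta$, and fix $j\ne i$. If $d_j'\ge d_j$, then $p_j'\le p_j$. Otherwise $d_j'=d(x_j,z)\ge d_{ij}-\delta$. Since $d_{ij}\ge d_j$ and $\tau+d_{ij}\ge2d_i$,
$$p_j'\le\frac{[\tau-d_{ij}]_+}{\tau+d_{ij}-2\delta}\le\frac{p_j}{1-2\delta/(\tau+d_{ij})}\le\frac{p_j}{1-\delta/d_i}.$$
Summing over $j\ne i$ proves (3.1).

**Linear-Level.** Here $q_i=d_i/\tau$. If $\tau'\ge\tau$, then $q_i'\le(d_i+\delta)/\tau$.

Suppose that $\tau'<\tau$. The deviation preserves the order of the reports. Among the other agents, only the neighbor towards whom $i$ moves can have her nearest-neighbor distance reduced, and it falls by at most $\delta$. Hence $q_i'=\sum_{j\ne i}p_j'\le q_i+\delta/\tau$. In both cases $q_i'\le q_i(1+\delta/d_i)$. ∎

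### 3.2 Approximation ratio

*Proof of Theorem 1: approximation.* Put $t=d_*/\tau$. The two agents of a closest pair are each omitted with the same probability $p\le1/2$. Every omitted agent pays less than $\tau$. Therefore each outcome has ratio at most $1/t$, and
$$\frac{\mathbb E[\mathrm{SC}]}{\mathrm{OPT}}\le2p+\frac{1-2p}{t}.$$

For Linear-Level, $p=1-t$. So $t\ge1/2$, and the bound equals $4-2t-1/t\le4-2\sqrt2$.

For Harmonic-Level, $p=(1-t)/(1+t)$. So $t\ge1/3$, and the bound equals
$$1+\frac{(3t-1)(1-t)}{t(1+t)}.$$
For $c=6-4\sqrt2$, the quadratic $(3+c)t^2+(c-4)t+1$ has discriminant zero and is therefore nonnegative. This says that the last fraction is at most $c$. ∎

### 3.3 Lower bounds

*Proof of Theorem 2.* Suppose that the ratio is at most $\rho<\infty$. Take $n=2J$ and independent shifts $s_1,\dots,s_J$, each uniform on $[0,J]$. Place the $j$th pair of agents at $3Jj+s_j$ and $3Jj+s_j+1$. Choose one *special* pair uniformly, and move its right member so that its length becomes $y\in(1/2,1]$. Then $\mathrm{OPT}=y$.

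Let $u(y)$ be the expected total cost of the two special agents. Let $Q(y)$ be the probability that they use different facilities, with ties broken to the left. We claim that, for fixed $0<h<y-1/2$ and $J\to\infty$,
$$u(1)=o(1),\qquad u(y)\ge y(1-Q(y)),\qquad u(y)+Q(y)\le\rho y+o(1),\tag{3.2}$$
$$u(y-h)\le u(y)+2hQ(y)+o(1).\tag{3.3}$$

The first relation holds because the special pair is uniformly random, and the second is the triangle inequality. For the third, some two agents share a facility. If the special agents do not share one, there are two possibilities. Either an ordinary pair pays at least $1$, or agents from different pairs share a facility. The latter outcome costs at least $J$, so it has probability at most $\rho/J$.

For (3.3), start with a special pair of length $y-h$, and let either member report a point $h$ further outward. The two resulting profiles have the distribution defined for length $y$, up to total variation $h/J$. All relevant expected distances are at most $\rho+1$.

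By strategyproofness, $u(y-h)$ is thus at most $o(1)$ plus the expected total cost, at length $y$, of the two points lying $h$ inside the special pair. If the special agents share a facility, these two points pay no more than they do in total, by convexity. Otherwise they pay at most $2h$ more. This proves (3.3).

We apply these relations on a finite grid of step $h$, let $J\to\infty$ along a convergent subsequence, and then let $h\to0$.

**Omission rules.** Here $u(y)=y(1-Q(y))$, so (3.3) becomes
$$u(y-h)\le u(y)+2h\,(1-u(y)/y).$$
For small $h$, the right side is nondecreasing in $u(y)$. Thus $u$ is bounded by the Euler approximation of $-v'=2(1-v/y)$ with $v(1)=0$, whose solution is $v=2y(1-y)$. In the limit $Q(y)\ge2y-1$, and (3.2) gives
$$\rho y\ge y+(1-y)Q(y)\ge1-2(1-y)^2.$$
Taking $y=1/\sqrt2$ yields $\rho\ge4-2\sqrt2$.

Moreover, for every $y>1/2$ and large $J$, an ordinary agent is omitted with positive probability. That outcome has ratio $1/y$, so the ex-post ratio is at least $2$.

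**Arbitrary mechanisms.** Suppose that $\rho=1.16$. Relations (3.2) and (3.3) give
$$u(y-h)\le u(y)+2h\min\{1,\rho y-u(y)\},$$
and the right side is again nondecreasing in $u(y)$. In the limit, $u$ is at most the solution of $-v'=2\min\{1,\rho y-v\}$ with $v(1)=0$. With $y_0=3/(2+\rho)$, this solution is $2(1-y)$ for $y\ge y_0$, and
$$v(y)=\rho y-1+(1+\rho/2)\bigl(1-e^{-2(y_0-y)}\bigr)\qquad\text{for }y\le y_0.$$
In particular, $v(0.7)<0.433$. On the other hand, (3.2) gives $u(y)\ge y(1-\rho y)/(1-y)$, which exceeds $0.438$ at $y=0.7$. This is a contradiction. ∎

## 4 Several Missing Facilities: $k=n-m$

A new difficulty arises when $m\ge2$. An agent may share her location with another agent, and both may be omitted. She could then report a distant point that is central to other agents, make them cheaper to omit, and so rescue her neighbor.

We prevent this by applying a one-omission rule to *every* set of $k+1$ agents. A liar cannot undo an omission caused by a set that does not contain her.

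Throughout this section, $M=m^2$ and $K=10^5M^5$.

**Definition 2 (Subset-Loser mechanism).** Give each agent $j$ an independent *ticket* $u_j$, uniform on $[0,1]$, and the weight $w_j=e^{Ku_j}$. Define the *scores*
$$\sigma(a,b)=\frac{d_{ab}}{\max\{w_a,w_b\}},\qquad\sigma(T)=\min_{a\ne b\in T}\sigma(a,b),$$
with $\sigma(T)=\infty$ for a singleton. For $j,h\in T$, agent $j$ *loses to $h$ in $T$* if $u_h<u_j$ and $\sigma(j,h)=\sigma(T)$. Omit the set $O$ of all agents who lose in some set of $k+1$ agents, and keep everyone else.

We assume that tickets are distinct, which holds almost surely. Every set of $k+1$ agents contains a loser, so at most $k$ agents are kept. The agent with the lowest ticket is always kept.

**Theorem 3.** For all $k,m\ge1$ and on every metric space, Subset-Loser is strategyproof. Its ex-post ratio is at most $m^4e^K=2^{O(m^{10})}$. For the maximum cost, its ex-post ratio is at most $2m^2e^K$.

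If there are at most $k$ distinct locations, then $\sigma(T)=0$ for every $(k+1)$-set $T$. Only duplicates are then omitted, and all costs are zero. We therefore assume that the true profile has more than $k$ distinct locations.

We use three elementary properties, valid for arbitrary real tickets.

- **(P1)** If $j$ loses to $h$ in $T$, then $\sigma(T)=d_{jh}/w_j$, and $h$ is a nearest neighbor of $j$ in $T$. This follows from $\sigma(j,a)\le d_{ja}/w_j$.
- **(P2)** An omitted agent remains omitted when her own ticket is raised. Indeed, no score shrinks by a larger factor than that of her losing pair.
- **(P3)** If $w_a\le\max\{w_b,w_c\}$, then $\sigma(b,c)\le\sigma(b,a)+\sigma(a,c)$.

### 4.1 Approximation ratio

**Lemma 1.** Almost surely, $|O|\le M$.

*Proof.* For each $j\in O$, choose a $(k+1)$-set $T_j$ in which $j$ loses to some $h_j$. Make the choices so that some $\sigma(T_j)$ is positive. Almost surely, the positive values $\sigma(T_j)=d_{jh_j}/w_j$ are distinct.

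Fix $h$, and consider the agents $j$ with $h_j=h$. If all their scores are zero, they share the location of $h$, so there are at most $m-1$ of them. Otherwise take the one with the largest score. Her set $T_j$ contains $h$, and therefore contains none of the others. Since $T_j$ misses only $m-1$ agents, at most $m$ agents have $h_j=h$.

Now let $j^*$ maximize $\sigma(T_j)$ over $O$. For every other $j\in O$, either $j$ or $h_j$ is among the $m-1$ agents outside $T_{j^*}$. Hence $|O|\le1+(m-1)+(m-1)m=M$. ∎

Start from an omitted agent and repeatedly pass to an agent to whom the current one loses. Tickets decrease along this *chain*, so it reaches a kept agent after at most $M$ links.

*Proof of Theorem 3: approximation.* A link arising in a set $T$ has length
$$w_j\sigma(T)\le e^K\min_{a\ne b\in T}d_{ab}.$$
By (2.1), this minimum is at most $\mathrm{OPT}$. By the same argument, it is at most twice the optimal maximum cost. At most $M$ agents pay anything, and each pays at most the length of $M$ links. ∎

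### 4.2 Strategyproofness

For $k=1$ the mechanism is a random dictatorship, so assume $k\ge2$. We first give a sufficient condition for being omitted. It holds on every profile.

**Lemma 2.** Let $|S|=k$. If $u_h<u_j$ and $\sigma(j,h)<\sigma(S)/8$, then $j$ is omitted.

*Proof.* First suppose that some $g\in S$ has $u_g<u_j$ and $\sigma(j,g)<\sigma(S)/2$. Then $j\notin S$. By (P3), every $\ell\in S$ with $u_\ell>u_j$ has $\sigma(j,\ell)>\sigma(S)/2$. Hence $j$ loses in $S\cup\{j\}$.

This observation settles the case $h\in S$. By (P3), it also settles the case in which some $g\in S$ has $u_g<u_h$ and $\sigma(g,h)<\sigma(S)/4$.

In the remaining case, (P3) shows that at most one $\ell\in S$ has $u_\ell>u_h$ and $\sigma(h,\ell)<\sigma(S)/2$. Replace this member by $h$, or replace an arbitrary member if there is none. The new $k$-set has score at least $\sigma(S)/4$, and the first observation applies to it with $g=h$. ∎

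Now fix an agent $i$. The next lemma shows that she is kept with reasonable probability, even on a rare event of a certain form.

**Lemma 3.** Let $W\subseteq N\setminus\{i\}$ with $|W|\le M$. Let $\theta\in\mathbb R\cup\{\infty\}$ be a function of the tickets outside $W\cup\{i\}$. Assume that, for every $\gamma>0$, raising each of those tickets by at most $\gamma$ raises $\theta$ by at most $\gamma$. Put
$$\mathcal G=\{u_a\ge\theta\text{ for all }a\in W\}.$$
Suppose that $i$ is kept whenever $\mathcal G$ holds, $\theta\ge1/2$ and $u_i<1/4$.

Then there is an event $\mathcal K\subseteq\mathcal G$ with $\Pr\mathcal K\ge\Pr\mathcal G/(32M)$ on which $i$ is kept and $u_i<u_a$ for all $a\in W$. The event $\mathcal K$ is invariant under permuting the tickets in $W$.

*Proof.* If $\Pr[\mathcal G,\theta\ge1/2]\ge\Pr\mathcal G/2$, take $\mathcal K=\mathcal G\cap\{\theta\ge1/2,\ u_i<1/4\}$.

Otherwise, let $H$ consist of $m$ other agents nearest to $i$, put $\gamma=1/(8M)$, and take
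$$\mathcal K=\mathcal G\cap\{u_i<\gamma\le u_a\text{ for all }a\in H\cup W\}.$$

We check that $i$ is kept on $\mathcal K$. Suppose that she loses to $h$ in $T$. Then $h\notin H$, while $T$ contains some $h'\in H$. If $d_{ih}>0$, then $\sigma(i,h')<\sigma(i,h)$, which is impossible. If $d_{ih}=0$, then $m+2$ agents share a location, which leaves fewer than $k$ distinct locations.

To bound $\Pr\mathcal K$, apply $u\mapsto2\gamma+(1-2\gamma)u$ to the tickets in $W$, and $u\mapsto\gamma+(1-\gamma)u$ to those in $H\setminus W$. This injective map has Jacobian at least $(1-2\gamma)^{2M}\ge1/2$, and it raises $\theta$ by at most $\gamma$.

On $\mathcal G\cap\{\theta<1/2\}$, the new tickets in $W$ are at least $\theta+2\gamma(1-\theta)\ge\theta+\gamma$. So the image of this event lies in $\mathcal G$ and has all tickets in $H\cup W$ at least $\gamma$. As $u_i$ is independent of these conditions,
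$$\Pr\mathcal K\ge\frac\gamma2\Pr[\mathcal G,\theta<1/2]\ge\frac{\Pr\mathcal G}{32M}.\qquad∎$$

**Gains and the penalty.** Let $i$ report $z$ at distance $\delta>0$ from $x_i$, and run the mechanism on both profiles with the same tickets. Primes refer to the deviating profile. Let $X$ and $Y$ be her truthful and deviating costs. Define the *penalty*
$$P=\mathbb E\bigl[Y\,\mathbf 1\{i\notin O\}\bigr]\le\mathbb E[Y-X]_+ .$$

If $X=L>0$, all agents at distance less than $L$ from $x_i$ are omitted. There are at most $M$ of them, counting $i$. Consequently, apart from a null event, $X$ takes at most $M$ positive values. It suffices to prove, for each value $L>0$ with $\Pr[X=L]>0$, that
$$\Gamma:=L\cdot\Pr[X=L,\ Y<L]\le P/M.\tag{4.1}$$
Indeed, summing (4.1) over $L$ gives $\mathbb E[X-Y]_+\le\mathbb E[Y-X]_+$.

The plan is to show that a gain requires one ticket to lie in a short interval, and that the conditions on the remaining tickets already produce a penalty.

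Fix $L$, and put $r=L/(100M)$. Define
$$A=\{a\ne i:d_{ia}\le r\},\qquad B=\{a\ne i:d_{ia}\le4r\},\qquad\alpha=\max_{a\in A}d_{ia},$$
with $\alpha=0$ if $A$ is empty. Both sets have fewer than $M$ members. Let $\Lambda=\max_{|T|=k+1}\sigma(T)>0$. For nonempty $S\subseteq N\setminus\{i\}$, let
$$\mu(S)=\min\Bigl\{\sigma(S),\ \min_{s\in S}d_{is}/w_s\Bigr\}.$$

For $\ell\in N$, let $\Lambda_\ell$ be the maximum of $\mu(S)$ over all $(k-1)$-sets $S$ disjoint from $B\cup\{i,\ell\}$, or zero if there is no such set. Define $\theta_\ell$ and $\mathcal G_\ell$ by
$$e^{K\theta_\ell}=\frac{L}{4M\Lambda_\ell},\qquad\mathcal G_\ell=\{u_a\ge\theta_\ell\text{ for all }a\in B\}.$$
Note that $\theta_\ell$ does not depend on the tickets in $B\cup\{i,\ell\}$.

**Claim 1.** If $X=L$, then every $a\in B\cup\{i\}$ satisfies $w_a\Lambda\ge L/(2M)$, and $u_a\ge\theta_\ell$ for all $\ell$.

*Proof.* The chain from $a$ ends at distance at least $L-4r\ge L/2$ from $x_a$. One of its links therefore has length at least $L/(2M)$, and score at least $L/(2Mw_a)$. This proves the first assertion.

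Let $T$ attain $\Lambda$. At most one $s\in T$ satisfies $d_{is}<\Lambda w_s/2$, since two such agents would have score below $\Lambda$. Every $a\in B\cup\{i\}$ satisfies this inequality, because $4r<L/(4M)\le\Lambda w_a/2$.

Delete this exceptional member and $\ell$ from $T$, if present, and delete further members until $k-1$ remain. The resulting set shows that $\Lambda_\ell\ge\Lambda/2$. Hence $w_a\Lambda_\ell\ge L/(4M)$. ∎

**Claim 2.** Let $\mathcal E\subseteq\{X=L\}$ and $j\in N$. Suppose that, for each choice of the other tickets, $\mathcal E$ confines $u_j$ to an interval of length $\Delta$. Then $\Pr\mathcal E\le\Delta\Pr\mathcal G_j$.

*Proof.* By Claim 1, on $\mathcal E$ we have $u_a\ge\theta_j$ for all $a\in(B\cup\{i\})\setminus\{j\}$. This condition does not involve $u_j$. If $j\notin B$, it implies $\mathcal G_j$. If $j\in B$, exchanging $u_i$ and $u_j$ shows that it has the same probability as $\mathcal G_j$. Now integrate over $u_j$. ∎

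**Claim 3.** Let $\ell\in N$. If $\delta\le r$, then $\delta\Pr\mathcal G_\ell\le32MP$. If $\delta>r$, then $\alpha\Pr\mathcal G_\ell\le32M^2P$.

*Proof.* We apply Lemma 3 with $W=B$ and $\theta=\theta_\ell$. Raising tickets by at most $\gamma$ shrinks each $\mu(S)$ by a factor of at most $e^{K\gamma}$, as that lemma requires.

For its other hypothesis, suppose that $\mathcal G_\ell$ holds, $\theta_\ell\ge1/2$, $u_i<1/4$, and $i$ loses to $h$ in $T$. Then $h\notin B$. By (P1), $T\cap B=\varnothing$ and $\sigma(T)>4r/w_i$. Any $(k-1)$-subset $S$ of $T\setminus\{i,\ell\}$ has $\mu(S)\ge\sigma(T)$. Hence $e^{K\theta_\ell}<7w_i$, which contradicts $\theta_\ell-u_i>1/4$. So Lemma 3 supplies an event $\mathcal K$.

Next we show that on $\mathcal G_\ell$ the following holds:

> (∗) If $j\in A$, and an agent $g$ with $u_g<u_j$ reports within distance $r$ of $x_i$ in the deviating profile, then $j\in O'$.

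Since $u_j\ge\theta_\ell$, a set $S$ attaining $\Lambda_\ell$ exists and has $\mu(S)\ge25r/w_j$. Each $s\in S$ lies at distance at least $\frac34d_{is}>3r$ from the reports of $g$ and $j$. Its scores with these two agents are therefore at least $\min\{\frac34\mu(S),3r/w_j\}=3r/w_j$. Also $\sigma(S)\ge25r/w_j$, whereas $\sigma'(j,g)\le2r/w_j$. Thus $j$ loses to $g$ in $S\cup\{g,j\}$, proving (∗).

If $\delta\le r$, use (∗) with $g=i$. On $\mathcal K$ we get $A\subseteq O'$, and so $Y\ge\delta$. Hence $P\ge\delta\Pr\mathcal K$.

If $\delta>r$ and $\alpha>0$, choose $g\in A$ with $d_{ig}=\alpha$. By symmetry, $g$ has the lowest ticket in $A$ on at least a $1/M$ fraction of $\mathcal K$. There (∗) gives $A\setminus\{g\}\subseteq O'$, and so $Y\ge\alpha$. Hence $P\ge\alpha\Pr\mathcal K/M$. ∎

**Claim 4.** For each choice of the other tickets, the event $\{X=L,\ Y<L\}$ confines $u_i$ to an interval of length $4M/K$.

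*Proof.* Let $\Lambda^\circ$ be the maximum of $\sigma(S)$ over $k$-sets that do not contain $i$. It does not depend on $u_i$ or on the report of $i$, and $\Lambda^\circ\ge\Lambda$. By Claim 1, $X=L$ implies $w_i\Lambda^\circ\ge L/(2M)$. Since $\ln(32M)\le4M$, it suffices to show that $X=L$ and $w_i\Lambda^\circ>16L$ imply $Y\ge L$.

Let $f\notin O$ satisfy $d_{if}=L$. Then $\sigma(i,f)\le L/w_i<\Lambda^\circ/8$, so Lemma 2 forces $u_f<u_i$. Consider any agent $j$, possibly $i$, whose report in the deviating profile is at distance less than $L$ from $x_i$. We show that $j\in O'$.

If $u_j\ge u_i$, then $\sigma'(j,f)<2L/w_i<\Lambda^\circ/8$, and Lemma 2 applies in the deviating profile.

If $u_j<u_i$, then in the true profile $j$ loses to some $h\ne i$ in a set $T$. When $i\notin T$, the deviation does not affect this loss. When $i\in T$, we have
$$\sigma'(j,h)=\sigma(j,h)\le\sigma(j,i)<L/w_i<\Lambda^\circ/8,$$
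and Lemma 2 applies again. ∎

*Proof of Theorem 3: strategyproofness.* We prove (4.1) in three cases.

**Case 1: $\delta\le r$.** Suppose that $X=L$ and $Y<L$. Then $O\setminus O'$ contains one of the at most $M$ agents $j$ with $d_{ij}<L$, possibly $i$ herself.

Put $\beta=2M\delta/L\le1/50$. By Claim 1, the deviation changes each score by at most $\delta/w_i\le\beta\Lambda$. In particular, some $k$-set has deviating score at least $0.98\Lambda$.

Let $j$ lose to $h$ in $T$ in the true profile. If $\sigma(T)<\Lambda/10$, then $\sigma'(j,h)<0.12\Lambda<0.98\Lambda/8$. Lemma 2 would then give $j\in O'$. Hence $\sigma(T)\ge\Lambda/10$, and each score changes by at most $10\beta\sigma(T)$.

Raise $u_j$ by $\Delta=25\beta/K$, allowing it to exceed $1$. The deviating score of $(j,h)$ becomes at most
$$(1+10\beta)e^{-25\beta}\sigma(T)\le(1-10\beta)\sigma(T).$$
Every pair in $T$ whose higher ticket does not now belong to $j$ still has score at least $(1-10\beta)\sigma(T)$. So after the raise, $j$ loses in $T$ in the deviating profile.

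By (P2), for fixed other tickets there is a threshold above which $j\in O'$ and below which $j\notin O'$. We have shown that $u_j$ lies at most $\Delta$ below this threshold. Claims 2 and 3, summed over $j$, give
$$\Gamma\le L\cdot M\cdot\frac{50M\delta}{KL}\cdot\frac{32MP}{\delta}=\frac{1600M^3P}{K}.$$

**Case 2: $\delta>r$ and $\alpha\ge r/4$.** Here $L\le400M\alpha$. Claims 2, 3 and 4 give
$$\Gamma\le400M\alpha\cdot\frac{4M}{K}\Pr\mathcal G_i\le\frac{51200M^4P}{K}.$$

**Case 3: $\delta>r$ and $\alpha<r/4$.** The agents in $A\cup\{i\}$ now form a tight cluster, and we show that they have nearly the same omission threshold. Define $\theta^*$ by
$$e^{K\theta^*}=\min_S\frac{\min_{s\in S}d_{is}}{\mu(S)},$$
where $S$ ranges over the $k$-sets disjoint from $A\cup\{i\}$. Set $\theta^*=\infty$ if no such set has $\mu(S)>0$.

Put $\eta=\alpha/r<1/4$ and $\varepsilon=3\eta/K$, so that $(1+\eta)/(1-\eta)\le e^{K\varepsilon}$. For $a\in A\cup\{i\}$ and $s\notin A\cup\{i\}$,
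$$(1-\eta)d_{is}\le d_{as}\le(1+\eta)d_{is}.\tag{4.2}$$
We derive two consequences.

*(a) If the agent $v$ with the lowest ticket in $A\cup\{i\}$ belongs to $O$, then $u_v\ge\theta^*-\varepsilon$.*

She loses in some $T$ to an agent outside the cluster, at distance more than $r-\alpha>2\alpha$. By (P1), the set $S=T\setminus\{v\}$ is disjoint from the cluster. Moreover,
$$\frac{\min_{s\in S}d_{vs}}{w_v}=\sigma(T)\le\min\Bigl\{\sigma(S),\ \min_{s\in S}\frac{d_{vs}}{w_s}\Bigr\}\le(1+\eta)\mu(S).$$
The lower bound in (4.2) now gives (a).

*(b) If $j\in A$ and $u_j\ge\theta^*+\varepsilon$, then $j\in O'$.*

Let $S$ attain $\theta^*$, and let $h\in S$ be nearest to $j$. By (4.2),
$$\frac{d_{jh}}{w_j}\le(1-\eta)\mu(S)\le\min\Bigl\{\sigma(S),\ \min_{s\in S}\frac{d_{js}}{w_s}\Bigr\}.$$
Taking $s=h$ shows that $u_h<u_j$, and the display shows that $(j,h)$ has the minimum score in $S\cup\{j\}$. So $j$ loses in this set, which does not contain $i$. This proves (b).

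Let $\mathcal H=\{u_a\ge\theta^*+\varepsilon\text{ for all }a\in A\}$. Lemma 3 applies with $W=A$ and $\theta=\theta^*+\varepsilon$. Indeed, suppose that $\mathcal H$ holds, $\theta\ge1/2$ and $u_i<1/4$. Then $i$ has the lowest ticket in the cluster and $u_i<\theta^*-\varepsilon$, so she is kept by (a).

On $\mathcal H$, (b) and $\delta>r$ give $Y\ge r$. Hence $r\Pr\mathcal H\le32MP$. Since $\mathcal H$ does not involve $u_i$, Claim 4 gives
$$L\Pr[X=L,\ Y<L,\ \mathcal H]\le100Mr\cdot\frac{4M}{K}\Pr\mathcal H\le\frac{12800M^3P}{K}.$$

If $X=L$ and $\mathcal H$ fails, then (a) shows that some $j\in A$ has $|u_j-\theta^*|\le\varepsilon$. As $\theta^*$ does not depend on $u_j$, Claims 2 and 3 give
$$L\Pr[X=L,\ \mathcal H\text{ fails}]\le100Mr\cdot\frac{6\alpha}{Kr}\sum_{j\in A}\Pr\mathcal G_j\le\frac{19200M^4P}{K}.$$

In all three cases, $\Gamma\le10^5M^4P/K=P/M$. This proves (4.1) and completes the proof of Theorem 3. ∎

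## 5 Conclusion

With a fixed number of missing facilities, strategyproofness costs only a constant factor on every metric space, even in the worst outcome. With one missing facility the constant is small, and we have determined it exactly for omission rules on the line.

Three gaps remain. For $m=1$ on general metric spaces, the best ratio of an omission rule lies between $4-2\sqrt2$ and $7-4\sqrt2$. For arbitrary mechanisms on the line with $m=1$, the best ratio lies between $1.16$ and $4-2\sqrt2$. For general $m$, we have not optimized the exponent in Theorem 3, and we prove no lower bound that grows with $m$.

## AI Use Statement

An AI system developed the results and wrote this paper. The proofs have not been independently refereed.
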